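# When gradients are unnecessary: the measurement cost of attacking a quantum classifier on typical inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concentration of measure guarantees that typical inputs have adversarial examples nearby, but does not say how many measurements it takes to find one. Li et al. recently found that a parameter-shift attack on a quantum classifier with $d$ features spends $d^{5/2}$ shots or more at perturbation budget $\epsilon\propto\sqrt d$. We determine the cost of the best attack when the input comes from a Gaussian generative model. If the classifier uses $S$ shots per inference and returns the target label with probability $p$, the minimax cost is $\Theta(Sd/(p\epsilon^2))$ shots. At $\epsilon\propto\sqrt d$ this is a constant number of inferences, whatever the circuit. The attack uses only noisy labels, and its output is distributed exactly like a natural input that received the target label. Its leading constant, $\pi^2/4$, is optimal among attacks with this property, up to a factor $1-p$. An attacker who can run the classifier in superposition gains a further square root: for fixed $p$, order $\sqrt d/\epsilon$ inferences are necessary, and they suffice up to one logarithm. The results also give the optimal query complexity of computational concentration in Gaussian space.

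## 1. Introduction

Adversarial vulnerability in high dimension has a geometric explanation. When data are a Lipschitz image of a Gaussian vector, almost every input lies close to every class of non-negligible probability [2, 3]. The argument applies equally to quantum classifiers [4, 5]. It proves that adversarial examples exist and leaves open the cost of locating them.

Li, Thapa, Alpcan and Parampalli [1] point out that on quantum hardware this cost is paid in shots. Under their assumptions, a single-step parameter-shift attack needs $\Theta(\epsilon d^2)$ of them. They set $\epsilon=\kappa\sqrt d$, the scale of natural Gaussian input noise, and conclude that the attacker's cost, counted in forward inferences, grows at least as $d^{5/2}$. However, the Gaussian noise that justifies this budget also brings concentration of measure. This suggests a question: *how many shots does it take to find the adversarial example that concentration guarantees?*

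The closest earlier work concerns noiseless membership queries. Mahloujifar and Mahmoody [6] and Etesami et al. [7] made concentration algorithmic in product spaces. Beigi et al. [8] treated Gaussian space. They transport a Gaussian vector to its conditional law on a set of measure $p$, at the optimal distance $O(\sqrt{\ln(1/p)})$, with $\mathrm{poly}(d/p)$ queries. Their method draws a batch of conditional samples for every coordinate. By our count, it uses at least of order $d^2/(p\epsilon^2)$ queries at distance $\epsilon$. Głuch and Urbanke [9] proved entropy lower bounds for attacks, including $\Theta(d)$ queries for a spherical cap at the smallest radius. We know of no earlier optimal trade-off between queries and distance for general classifiers, and no quantum speedup for this task.

**Setting and threat model.** We study test-time evasion. The attacker receives a random input, may run the classifier anywhere, and must return a nearby point that receives a chosen label. The classifier need not be smooth or even continuous.

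**Contributions.** The answer has four parts, collected in Table 1.

(i) *A universal attack.* A sequence of small rotations succeeds with $O(d/(p\epsilon^2))$ inferences. This saves a factor $d$ over [8] and tolerates shot noise.

(ii) *A matching lower bound.* No adaptive allocation of individual shots improves the dependence on $S$, $d$, $p$ or $\epsilon$.

(iii) *The constant.* Among attacks with exactly natural output, our leading constant is optimal up to a factor $1-p$.

(iv) *Coherent attacks.* Superposition queries give a quadratic speedup, up to a logarithm, and no more.

**Regime of applicability.** The results concern typical inputs and budgets above the concentration scale $\sqrt{\ln(1/p)}$. Below that scale adversarial examples need not exist for most inputs, as a half-space shows. The lower bounds concern attackers who learn about the classifier by running it.

*Table 1. Attack cost in forward inferences, for latent noise of unit variance.*

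| Regime | Cost | Section |
|---|---|---|
| Shots at classical inputs | $\Theta(d/(p\epsilon^2))$ | 3.1, 3.2 |
| Same, with $\epsilon=\kappa\sqrt d$ | $\Theta(1/(p\kappa^2))$ | 3.1, 3.2 |
| Exactly natural output | $\pi^2d/(4p\epsilon^2)$ asymptotically, within a factor $1-p$ | 3.3 |
| Superposition queries, fixed $p$ | $\widetilde\Theta(\sqrt d/\epsilon)$ | 3.4 |

## 2. Theoretical framework and threat model

### 2.1 Notation and finite-shot inference

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. Write $\hat x=x/\|x\|$, with $\hat 0=0$.

A deployed classifier runs its circuit $S$ times and converts the outcomes into a label. We call this one *inference*, and say that it *accepts* if it returns the target label. Let $h(x)\in[0,1]$ be the acceptance probability. We assume only that $h$ is measurable and that separate inferences are independent. Define

$$
p=\int h\,d\gamma>0,\qquad d\nu=\frac hp\,d\gamma,\qquad \beta=1-\int h\,d\nu,\qquad H=\mathrm{KL}(\nu\|\gamma)\le\ln\frac1p .
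$$

Thus $p$ is the *acceptance rate*, and $\nu$ is the law of a natural input given that it was accepted. The number $\beta$ is the probability that an accepted input is rejected when the defender repeats the inference. It is small whenever $S$ is large enough to make the labels reproducible.

### 2.2 Threat model: attacks on typical inputs

**Assumption 1 (Gaussian generative model).** The input is $G(X)$, where $X\sim\gamma$ and $G$ is $\sigma$-Lipschitz. The attacker receives $X$ and can evaluate $G$.

Such models underlie the existence results in [2, 5]. One example is the noisy image $x_0+\sigma X$ used in [1] to justify the budget. If all wrong labels are taken as targets, $p$ is then the error rate under noise. Independent uniform features are another example.

We absorb $G$ into $h$ and measure distances between latent vectors. For general $G$, replace $\epsilon$ by $\epsilon/\sigma$. The lower bounds then refer to $G(X)=x_0+\sigma X$.

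An attack makes adaptive queries and outputs $Y$. It *succeeds* if $\|Y-X\|\le\epsilon$ and a fresh inference accepts $Y$. Probabilities include the draw of $X$. Restricting attention to initially rejected inputs multiplies the failure probability by at most $1/(1-p)$.

An attack is *exact* if $Y\sim\nu$. No test applied to the output alone can distinguish such an attack from a natural accepted input.

## 3. Shot-budget scaling laws

### 3.1 Result: the rotation attack

Fix $n\ge1$, and put $\phi=\pi/(2n)$ and $\theta_i=i\phi$. Start from $Y_0=X$. For $i=0,\dots,n-1$:

1. Draw $V\sim\gamma$ and run one inference at $\sin\theta_i\,Y_i+\cos\theta_i\,V$. Repeat with fresh $V$ until the inference accepts, and call the accepted vector $V_i$.
2. Set $Y_{i+1}=\cos\phi\,Y_i+\sin\phi\,V_i$.

The output is $Y=Y_n$.

The quarter-circle is that of the Maurey–Pisier proof of concentration [10]. The update is a diffusion-model step [11] with a posterior sample in place of the posterior mean, a substitution also used in [12]. The attack stays near $X$ for the reason behind the Zeno effect in interaction-free measurement [13]. The angles add up to $\pi/2$, but their squares add up to only $\pi^2/(4n)$.

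**Proposition 1 (Cost and displacement).** *For every $h$, the rotation attack is exact and uses $n/p$ inferences in expectation. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\|Y-X\|\le\frac\pi2\left(\sqrt{\frac dn}+\sqrt{2\Big(1+\frac1n\Big)\ln\frac1{p\delta}}\right).\tag{1}
$$

*Moreover,*

$$
\big(\mathbb E\|Y-X\|^2\big)^{1/2}\le\sqrt{2H}+\frac{\pi}{2\sqrt n}\big(\sqrt d+\sqrt{2H}\big).\tag{2}
$$

As $n\to\infty$, (2) becomes Talagrand's transport inequality with its sharp constant [14].

*Proof.* **Exactness.** Let $h_i(y)=\int h(\sin\theta_i\,y+\cos\theta_i\,v)\,\gamma(dv)$. Then $h_0=p$, $h_n=h$, and $h_i>0$ everywhere for $i<n$. We claim that $Y_i$ has density $h_i/p$ with respect to $\gamma$. This holds for $i=0$.

If it holds for $i$, then $(Y_i,V_i)$ has density $h(\sin\theta_i\,y+\cos\theta_i\,v)/p$ with respect to $\gamma\otimes\gamma$. The rotation

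$$
y'=\cos\phi\,y+\sin\phi\,v,\qquad v'=-\sin\phi\,y+\cos\phi\,v
$$

preserves $\gamma\otimes\gamma$ and satisfies

$$
\sin\theta_i\,y+\cos\theta_i\,v=\sin\theta_{i+1}\,y'+\cos\theta_{i+1}\,v'.
$$

Integrating out $v'$ proves the claim for $i+1$. In particular, $Y\sim\nu$.

**Cost.** Round $i$ takes $\mathbb E[1/h_i(Y_i)]=1/p$ trials on average. A cancellation of this kind also underlies the sequential sampler of [8].

**Displacement.** Let $P$ be the law of $(X,V_0,\dots,V_{n-1})$, and let $P_0=\gamma^{\otimes(n+1)}$. Since $h\le1$,

$$
L:=\frac{dP}{dP_0}\le\prod_{i<n}\frac1{h_i(Y_i)}.
$$

The arithmetic–geometric mean inequality gives

$$
\mathbb E_{P_0}L^{1+1/n}=\mathbb E_PL^{1/n}\le\frac1n\sum_{i<n}\mathbb E_P\frac1{h_i(Y_i)}=\frac1p.
$$

By Hölder's inequality, every event $E$ therefore satisfies

$$
P(E)\le p^{-1}P_0(E)^{1/(n+1)}.\tag{3}
$$

Under $P_0$, the vector $Y-X$ is a centered isotropic Gaussian with coordinate variance

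$$
2(1-\cos^n\phi)\le n\phi^2=\frac{\pi^2}{4n}.\tag{4}
$$

Its norm thus exceeds $\frac{\pi}{2\sqrt n}(\sqrt d+t)$ with $P_0$-probability at most $e^{-t^2/2}$. Taking $t^2=2(n+1)\ln(1/(p\delta))$ in (3) proves (1). The refinement (2) is proved in Appendix A. ∎

**Corollary 1 (Sufficient shot budget).** *Let $\epsilon>\epsilon_0:=\pi\sqrt{\ln(1/(p\delta))}$. Every classifier can be attacked with success probability at least $1-\delta-\beta$, using an expected number of shots*

$$
R=\frac Sp\left\lceil\frac{\pi^2d}{4(\epsilon-\epsilon_0)^2}\right\rceil .
$$

*Proof.* Take the ceiling as $n$, so that the right side of (1) is at most $\epsilon$. By exactness, a fresh inference rejects $Y$ with probability $\beta$. ∎

**Remark 1 (Quantum data).** A Haar-random state on $q$ qubits is $\hat X$ with $d=2^{q+1}$. The infidelity between $\hat X$ and $\hat Y$ is at most $\|Y-X\|^2/\|X\|^2$. Given a classical description of the state, $n/p$ expected inferences therefore realize the vulnerability of [4] at infidelity $\pi^2/(4n)+o(1)$, as $q\to\infty$ with $p$ and $\delta$ fixed.

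### 3.2 Result: a matching lower bound

An attacker might hope to save by spreading single shots over many inputs, without completing any inference. In the worst case this gains only a constant.

**Proposition 2 (Necessary shot budget).** *There is an absolute constant $c>0$ with the following property. Let $S\ge1$, $0<p\le1/4$ and $1\le\epsilon\le c\sqrt d$. Suppose an attack sees individual shot outcomes. Suppose that, against every $S$-shot classifier with acceptance rate at least $p$ and $\beta\le0.02$, it succeeds with probability at least $0.9$ and uses at most $R$ shots in expectation. Then*

$$
R\ge c\,\frac{Sd}{p\epsilon^2}.
$$

The proof is in Appendix B. Together with Corollary 1 at $\delta=0.05$, it gives the minimax law for this class:

$$
R=\Theta\!\left(\frac{Sd}{p\epsilon^2}\right)\qquad\text{for }\ 2\pi\sqrt{\ln(20/p)}\le\epsilon\le c\sqrt d.\tag{5}
$$

**Takeaway.** For $S=1$, the hard classifiers in the proof are deterministic. Hence (5) also gives the membership-query complexity of Gaussian concentration. Shot noise multiplies this minimax cost by $S$, which is the factor that the defender pays too.

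### 3.3 Result: the optimal constant for exact attacks

**Proposition 3 (The constant $\pi^2/4$).** *Fix $p\in(0,1)$. Let $d\to\infty$ with $\epsilon^2/\ln d\to\infty$ and $\epsilon^2/d\to0$. Consider attacks that, against every single-shot classifier with acceptance rate $p$, are exact and satisfy $\Pr(\|Y-X\|>\epsilon)\le d^{-2}$. The least worst-case expected number $N^*$ of inferences satisfies*

$$
(1-p-o(1))\,\frac{\pi^2d}{4p\epsilon^2}\le N^*\le(1+o(1))\,\frac{\pi^2d}{4p\epsilon^2}.
$$

*Proof.* The upper bound follows from Proposition 1 with $\delta=d^{-2}$. For the lower bound, take an attack of worst-case expected cost $N<\infty$. We test it on a random classifier whose covariance approximates the arcsine.

**The classifier.** Let $\psi(s)=\sum_{k\le K,\ k\text{ odd}}\alpha_ks^k$ be a Taylor polynomial of $\arcsin s$. Its coefficients are positive, so

$$
0\le\psi'(s)\sqrt{1-s^2}\le1\quad(|s|\le1),\qquad \psi(1)\uparrow\pi/2\quad(K\to\infty).\tag{6}
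$$

Put $\Phi(z)=\bigoplus_k\sqrt{\alpha_k}\,z^{\otimes k}$, so that $\langle\Phi(z),\Phi(z')\rangle=\psi(z\cdot z')$. Let $u$ be standard Gaussian in this finite-dimensional space. For small $a>0$, define

$$
g(x)=\langle u,\Phi(\hat x)\rangle,\qquad h(x)=p\big(1+a\sin(ag(x))\big).
$$

One shot of a suitably rotated qubit realizes $h$. Since $g$ is odd, the acceptance rate is exactly $p$ for every $u$. For each $x\ne0$ we have $g(x)\sim\mathcal N(0,\psi(1))$. Exactness, averaged over $u$, therefore gives

$$
\mathbb E\,g(Y)=a^2\psi(1)e^{-a^2\psi(1)/2}.\tag{7}
$$

**The score.** Let $x_t$ be the queries and $o_t\in\{0,1\}$ their outcomes. The gradient in $u$ of the log-likelihood is

$$
M=\sum_ts_t\Phi(\hat x_t),\qquad s_t=\frac{(o_t-h(x_t))\,pa^2\cos(ag(x_t))}{h(x_t)(1-h(x_t))}.
$$

Given $u$ and $X$, the $s_t$ are bounded martingale differences. Their conditional variances are at most

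$$
j=\frac{pa^4}{(1-a)(1-p-pa)}.
$$

Given $X$ and its own coins, the attack is a decision tree. Apply Gaussian integration by parts in $u$ to the probability of each leaf, and sum over leaves. The sum converges absolutely because $N<\infty$. This yields $\mathbb E\,g(Y)=\mathbb E\langle M,\Phi(\hat Y)\rangle$. Optional stopping gives $\mathbb E\langle M,\Phi(\hat X)\rangle=0$. Hence

$$
\mathbb E\,g(Y)=\mathbb E\big\langle M,\Phi(\hat Y)-\Phi(\hat X)\big\rangle.\tag{8}
$$

**Linearization.** Let $\Pi$ be the projection orthogonal to $X$. We have $\hat Y-\hat X=\Pi\hat Y-\frac12\|\hat Y-\hat X\|^2\hat X$. Taylor's theorem gives

$$
\Phi(\hat Y)-\Phi(\hat X)=D\Phi(\hat X)[\Pi\hat Y]+r,\qquad \|r\|\le C_K\|\hat Y-\hat X\|^2,
$$

with $C_K$ independent of $d$. The linear term contributes $\mathbb E\langle M',\Pi\hat Y\rangle$ to (8), where

$$
M'=\sum_ts_t\,\psi'(\hat x_t\cdot\hat X)\,\Pi\hat x_t.
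$$

By (6) and orthogonality of martingale increments, $\mathbb E\|M'\|^2\le jN$ and $\mathbb E\|M\|^2\le2jN$.

Elementary geometry gives

$$
\|\Pi\hat Y\|\le\frac{\|Y-X\|}{\|X\|},\qquad \|\hat Y-\hat X\|\le\frac{2\|Y-X\|}{\|X\|}.\tag{9}
$$

Outside an event of probability $2d^{-2}$, we have $\|Y-X\|\le\epsilon$ and $\|X\|\ge(1-o(1))\sqrt d$. Thus

$$
\mathbb E\|\Pi\hat Y\|^2\le(1+o(1))\frac{\epsilon^2}d,\qquad \mathbb E\|r\|^2=O_K\!\Big(\frac{\epsilon^4}{d^2}\Big)=o\Big(\frac{\epsilon^2}d\Big).
$$

Cauchy–Schwarz now bounds (8) by $(1+o(1))\sqrt{jN\epsilon^2/d}$. Comparing with (7),

$$
\liminf_{d\to\infty}\frac{Np\epsilon^2}d\ge\psi(1)^2e^{-a^2\psi(1)}(1-a)(1-p-pa).
$$

Let $a\to0$ and $K\to\infty$. ∎

### 3.4 Result: coherent attacks

A white-box attacker with a quantum computer can put the input itself in superposition. We model a *coherent inference* as one call, possibly controlled or inverted, to a unitary

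$$
|x\rangle|w\rangle\mapsto|x\rangle\,U_x|w\rangle,
$$

where a flag qubit of $U_x|0\rangle$ reads $1$ with probability $h(x)$. The input register is idealized as $L^2(\mathbb R^d)$. Only calls to this unitary are counted.

**Proposition 4 (Quadratic speedup).**

*(a) Fix $p,\delta\in(0,1)$. There is $C=C(p,\delta)$ such that, for $C\le\epsilon\le\sqrt d$, some attack makes at most*

$$
C\,\frac{\sqrt d}{\epsilon}\,\ln\frac{2\sqrt d}{\epsilon}
$$

*coherent inferences and has the following guarantee. For every classifier with acceptance rate at least $p$, its output is within total variation distance $\delta$ of $\nu$, and $\Pr(\|Y-X\|>\epsilon)\le\delta$.*

*(b) There is an absolute $c>0$ such that the following holds for $1\le\epsilon\le c\sqrt d$. An attack that succeeds with probability at least $0.9$ against every classifier with acceptance rate at least $1/2$ and $\beta\le0.02$ needs $c\sqrt d/\epsilon$ coherent inferences in the worst case.*

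Part (a) is proved in Appendix C and part (b) in Appendix B. The attack adapts Fourier gradient estimation [15, 16]. Its estimation error is Gaussian, so the error can serve as part of the noise that a diffusion toward $\nu$ needs anyway.

## 4. Discussion and conclusion

On typical inputs, the minimax cost of an attack is governed by $\sigma^2d/\epsilon^2$, the ratio of natural noise energy to perturbation energy. The convention $\epsilon=\kappa\sqrt d$ holds this ratio fixed. For fixed $\sigma$ and $p$, no circuit with reproducible labels can then make the attacker's cost, relative to inference, grow with dimension.

This is consistent with the gradient costs measured in [1]. Those are costs of reproducing the gradient direction at a prescribed point. The rotation attack never estimates that direction, and most of its queries lie far from the input. Etesami et al. [7] showed that distant queries are unavoidable in the Hamming setting.

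Several limitations apply. Assumption 1 is useful only when $\epsilon/\sigma$ exceeds the concentration scale, which excludes generators with widely separated classes. We report no experiments and make no claim about the MNIST models of [1]. Success means obtaining the target label, which is an error only if the true label survives the perturbation. The hard classifiers use unrestricted classical preprocessing, so particular architectures may be cheaper to attack. Two gaps remain: the factor $1-p$ in Proposition 3 and the logarithm in Proposition 4.

## Appendix A. The mean-square bound

We use the following facts about the Föllmer process [17]. Let $Q$ be Wiener measure on $[0,1]$ reweighted by $h(W_1)/p$. Put

$$
f_t(w)=\int h(w+\sqrt{1-t}\,v)\,\gamma(dv),\qquad v_t=\nabla\ln f_t(W_t).
$$

Under $Q$:

- $W_t$ has density $f_t/p$ with respect to $\mathcal N(0,tI)$, and $W_1\sim\nu$.
- $dW_t=v_t\,dt+dB_t$ for a Brownian motion $B$.
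- $v_t$ is a martingale on $[0,1)$, so $A(t)=\mathbb E\|v_t\|^2$ is nondecreasing.
- $\int_0^1A(t)\,dt=2H$.

In particular, $\|W_1\|_{L^2}\le\sqrt d+\sqrt{2H}$.

*Proof of (2).* Put $c=\cos\phi$, $\lambda_i=c^{n-1-i}\sin\phi$ and $t_i=\sin^2\theta_i$. Let $m_i$ be the mean of $V_i$ given the past. Then

$$
Y-X=\Big[(c^n-1)X+\sum_i\lambda_i(V_i-m_i)\Big]+\sum_i\lambda_im_i.
$$

By the joint density in the proof of Proposition 1, $V_i$ has the law of $\cos\theta_i\,Z-\sin\theta_i\,Z'$, with independent $Z\sim\nu$ and $Z'\sim\gamma$. Hence $\|V_i-m_i\|_{L^2}\le\sqrt d+\sqrt{2H}$. The terms in the bracket are orthogonal, and their squared coefficients sum to $2(1-c^n)$. By (4), the bracket contributes at most the second term of (2).

Gaussian integration by parts gives $m_i=\cos\theta_i\,\nabla\ln f_{t_i}(\sin\theta_i\,Y_i)$. The vector $\sin\theta_i\,Y_i$ has the law of $W_{t_i}$. The last sum therefore has $L^2$ norm at most $\sum_iw_i\sqrt{A(t_i)}$, where

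$$
w_i=\lambda_i\cos\theta_i=F_{i+1}-F_i,\qquad F_i=c^{n-i}\sin\theta_i.
$$

Here $F_0=0$ and $F_n=1$. Also $F_i\ge t_i$, because $c^{n-i}\ge\cos((n-i)\phi)=\sin\theta_i$. Jensen's inequality, summation by parts and the monotonicity of $A$ give

$$
\Big(\sum_iw_i\sqrt{A(t_i)}\Big)^2\le\sum_iw_iA(t_i)\le\sum_i(t_{i+1}-t_i)A(t_i)\le2H.\qquad∎
$$

## Appendix B. Information lower bounds

Both bounds hide a direction $u$, in the spirit of [9].

**Lemma 1.** *There is an absolute $c_1>0$ with the following property. Let $u,X\sim\gamma$ be independent, and let $1\le\epsilon\le c_1\sqrt d$. Let $\xi$ be a fixed map sending each $y\ne0$ to a unit vector within $d^{-1/2}$ of $\hat y$. If*

$$
\Pr\big(\|Y-X\|\le\epsilon,\ u\cdot\xi(Y)>-0.1\big)\ge0.85,
$$

*then the mutual information $I=I(u;X,Y)$ is at least $c_1d/\epsilon^2$.*

*Proof.* For small $c_1$ the dimension is large, so $\Pr(\|X\|<\sqrt d/2)\le0.01$. Also $\Pr(u\cdot\hat X>-0.2)<0.58$. By (9), with probability at least $0.26$ we therefore have both

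$$
\|\xi(Y)-\hat X\|\le5\epsilon/\sqrt d\qquad\text{and}\qquad u\cdot(\xi(Y)-\hat X)>0.1.
$$

Let $e$ be the direction of $\xi(Y)-\hat X$. It follows that $\mathbb E(u\cdot e)^2\ge10^{-4}d/\epsilon^2$. On the other hand, $e$ is a function of $(X,Y)$, so the Donsker–Varadhan inequality gives $\frac14\mathbb E(u\cdot e)^2\le I+\frac12\ln2$. For small $c_1$ the additive constant is absorbed. ∎

*Proof of Proposition 2.* **The classifier.** Partition the unit sphere into finitely many cells of diameter at most $d^{-1/2}$, arranged in antipodal pairs with antipodal representatives. Let $\xi(x)$ represent the cell of $\hat x$. Mark each cell *live* independently with probability $4p$. Draw $u\sim\gamma$, and set

$$
D=\{x\ne0:\ \text{the cell of }\hat x\text{ is live and }u\cdot\xi(x)>0\}.
$$

Given almost any $u$, the measure $\gamma(D)$ has mean $2p$, and its variance is at most the largest cell measure. For a fine enough partition, $\gamma(D)\ge1.5p$ with probability at least $0.99$.

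Let one shot return $1$ with probability $\lambda\mathbf 1_D(x)$, where $\lambda=\min(1,4/S)$. A single qubit realizes this. An inference accepts if any of its $S$ shots returns $1$. When $\gamma(D)\ge1.5p$, the acceptance rate is at least $p$ and $\beta\le e^{-4}<0.02$.

Stop the attack before it exceeds $100R$ shots. By Markov's inequality, its average success probability is still at least $0.99\cdot0.89>0.85$. Lemma 1 gives $I(u;X,Y)\ge c_1d/\epsilon^2$.

**The information per shot.** Write the $t$-th outcome as $e_t\mathbf 1_D(x_t)$, with independent $e_t\sim\mathrm{Bernoulli}(\lambda)$. Call a shot *informative* if its cell is live and it is the first shot in that cell with $e_t=1$. A cell's mark has no influence on the run before such a first shot. Hence each shot is informative with probability at most $4p\lambda$.

Condition on $X$, the attack's coins, all marks and all $e_t$. These are independent of $u$. The run is now a binary decision tree that branches only at informative shots. The entropy of its leaf is at most its expected depth. Thus

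$$
I(u;X,Y)\le100R\cdot4p\lambda\le1600\,Rp/S.\qquad∎
$$

*Proof of Proposition 4(b).* Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,-0.01]$ and $\pi/2$ on $[0,\infty)$. Draw $u\sim\gamma$. Let $U_x$ be the real rotation of one qubit by the angle $\chi(u\cdot\hat x)$, so that $h(x)=\sin^2\chi(u\cdot\hat x)$.

The acceptance rate is at least $1/2$. With probability at least $0.99$ we have $\|u\|\ge\sqrt d/2$. In that case $u\cdot\hat X$ has density at most $1$, so $\beta\le0.02$. Acceptance of $Y$ forces $u\cdot\hat Y>-0.01$. Lemma 1 therefore applies with $\xi(y)=\hat y$.

Fix $X$ and purify an attack that makes at most $N$ calls. Let $\Psi_u$ be its final state. Regard $\nabla_u\Psi_u$ as a vector in the tensor product of $\mathbb R^d$ with the state space. By the product rule and $\|\hat x\|\le1$, each call contributes a term of norm at most $\|\chi'\|_\infty$. Hence $\|\nabla_u\Psi_u\|\le N\|\chi'\|_\infty$.

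Take any finite partition of the outputs, with measurement projectors $\Pi_y$, and put $f_y(u)=\|\Pi_y\Psi_u\|$. The Gaussian logarithmic Sobolev inequality [18] states that $\mathrm{Ent}_\gamma(f^2)\le2\mathbb E\|\nabla f\|^2$. The information that the outcome carries about $u$ is therefore

$$
\sum_y\mathrm{Ent}_\gamma(f_y^2)\le2\sum_y\mathbb E\|\Pi_y\nabla_u\Psi_u\|^2\le2N^2\|\chi'\|_\infty^2.
$$

Take the supremum over partitions and average over $X$. This gives $c_1d/\epsilon^2\le2N^2\|\chi'\|_\infty^2$. ∎

## Appendix C. The coherent attack

**Lemma 2.** *Suppose we have coherent access to $k:\mathbb R^d\to[0,1]$, and let $\mu=\int v\,k(v)\,\gamma(dv)$. For $T\ge0$ and $0<\zeta<1/2$, one can sample within total variation distance $\zeta$ of $\mathcal N(T\mu,I)$ using $O\big((T+1)\ln\frac{T+2}{\zeta}\big)$ calls.*

*Proof.* Let $k^{(j)}$ be the degree-$j$ Hermite component of $k$. Then $k^{(1)}(v)=\mu\cdot v$, and

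$$
k_\rho(v):=\int k\big(\rho v+\sqrt{1-\rho^2}\,z\big)\,\gamma(dz)=\sum_j\rho^jk^{(j)}(v).
$$

Bernstein's inequality gives $|f'(0)|\le2K\max_{[-1/2,1/2]}|f|$ for polynomials of degree at most $K$. By duality, there are finitely many nodes $\rho_l\in[-\frac12,\frac12]$ and weights $c_l$, with $\|c\|_1\le2K$, such that $\sum_lc_lf(\rho_l)=f'(0)$ for these polynomials. By orthogonality of the Hermite components, $\ell=\sum_lc_lk_{\rho_l}$ satisfies

$$
\|\ell-\mu\cdot v\|_{L^2(\gamma)}\le K2^{-K}.
$$

Two calls block-encode multiplication by $\ell/\|c\|_1$. Prepare $l$ with amplitudes $\sqrt{|c_l|/\|c\|_1}$ and $z$ in the Gaussian state $\sqrt\gamma$. Query at $\rho_lv+\sqrt{1-\rho_l^2}\,z$. Apply the sign of $c_l$, flip an extra ancilla if the flag is $0$, and undo the query and the preparations.

Given a block encoding of a Hermitian contraction $O$, Hamiltonian simulation implements $e^{itO}$ to error $\zeta/2$ with $O(t+\ln(1/\zeta))$ uses [19]. Apply $e^{iT\ell/2}$ in this way to $\sqrt\gamma$. For suitable $K=O(\ln((T+2)/\zeta))$, the resulting state is within $\zeta$ of $e^{iT\mu\cdot v/2}\sqrt{\gamma(v)}$. In that state, twice the momentum has law $\mathcal N(T\mu,I)$. Measure it. ∎

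*Proof of Proposition 4(a).* We use the notation of Appendix A, with $Q$ normalized by the true acceptance rate. Implied constants may depend on $p$ and $\delta$.

**Parameters.** Put $\delta'=\delta/10$ and $r=\sqrt{\delta'}\,\epsilon/(8\sqrt d)$. Choose an integer $M\ge2$ such that $\eta=1/M$ satisfies $3\eta\ln(1/p)\le2\delta'^2$. Define

$$
\tau_i=(1-\eta)^i,\qquad t_i=1-\tau_i,\qquad \Delta_i=t_{i+1}-t_i=\eta\tau_i.
$$

Let $m=O(\ln(1/r))$ be the first index with $\tau_m\le r^2$. For $i<m$, define $\alpha_i\in(0,\pi/2)$ by $\sin\alpha_i=r\tau_i^{-1/4}$. Summing geometric series gives

$$
\sum_{i<m}\Delta_i\sin^2\alpha_i\le2r^2,\qquad \sum_{i<m}\frac1{\sin\alpha_i}\le\frac4{\eta r}.\tag{10}
$$

**The attack.** First suppose that the sampler of Lemma 2 is exact. Draw a Brownian bridge $B$ from $0$ to $X$. Since $X\sim\gamma$, the vectors $X_i=(B_{t_{i+1}}-B_{t_i})/\sqrt{\Delta_i}$ are independent standard Gaussians. Start from $Z_0=0$. In round $i<m$, let $k_i(v)=h(Z_i+\sqrt{\tau_i}\,v)$ and $\mu_i=\int v\,k_i\,d\gamma$.

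1. Query $k_i$ at fresh Gaussian points until $M$ queries accept. Let $J_i$ be the number of trials divided by $M$.
2. With $T_i=\sqrt\eta\,J_i/\sin\alpha_i$, draw $\xi_i\sim\mathcal N(T_i\mu_i,I)$.
3. Set $Z_{i+1}=Z_i+\sqrt{\Delta_i}\,(\cos\alpha_i\,X_i+\sin\alpha_i\,\xi_i)$.

Finally, query points $Z_m+\sqrt{\tau_m}\,V$ with fresh $V\sim\gamma$, and output the first accepted point as $Y$.

**Output law.** Call $(Z_i)$, $Y$ and all trial counts the *record*, and let $P$ be its law. Since $\mu_i=\sqrt{\tau_i}\,\nabla f_{t_i}(Z_i)$, the increment in step 3, given the preceding record, has law $\mathcal N(\Delta_ib_i,\Delta_iI)$ with

$$
b_i=J_i\,\nabla f_{t_i}(Z_i).
$$

Given $Z_i$, the variable $J_if_{t_i}(Z_i)$ has mean $1$ and variance at most $\eta$.

Define a record under $Q$ by $Z_i=W_{t_i}$ and $Y=W_1$. Draw its trial counts independently given the path, with the same conditional laws as in the attack. The final transition is then the same under both laws. The chain rule, Girsanov's formula and the martingale property of $v_t$ give, for the two record laws,

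$$
\mathrm{KL}(Q\|P)\le\frac12\sum_{i<m}\int_{t_i}^{t_{i+1}}\mathbb E_Q\|v_t-b_i\|^2dt\le\frac12\sum_{i<m}\Delta_i\big[A(t_{i+1})-A(t_i)+\eta A(t_i)\big].
$$

We have $\Delta_i\le2\eta\tau_{i+1}$. By monotonicity of $A$, both $\sum_i\tau_{i+1}(A(t_{i+1})-A(t_i))$ and $\sum_i\Delta_iA(t_i)$ are at most $\int_0^1A=2H$. Thus $\mathrm{KL}(Q\|P)\le3\eta H$. By Pinsker's inequality, the records are within total variation distance $\delta'$.

**Displacement.** Write $\xi_i=T_i\mu_i+G_i$, with fresh standard Gaussians $G_i$. Then $Y-X=E_1+E_2$, where

$$
E_1=\sum_{i<m}\sqrt{\Delta_i}\,\big((\cos\alpha_i-1)X_i+\sin\alpha_i\,G_i\big)-(B_1-B_{t_m}),
$$

$$
E_2=\sum_{i<m}\Delta_ib_i+(Y-Z_m).
$$

The vector $E_1$ is a centered Gaussian, and (10) bounds its coordinate variance by $5r^2$. The vector $E_2$ is a function of the record. Under $Q$, its two terms have $L^2$ norms at most $2\sqrt H$ and $r\sqrt d+\sqrt{2H}$. By Markov's inequality, outside an event of probability $3\delta'$,

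$$
\|Y-X\|\le\frac{(\sqrt5+1)\,r\sqrt d+4\sqrt H}{\sqrt{\delta'}}\le\epsilon,
$$

provided $\epsilon\ge8\sqrt{\ln(1/p)/\delta'}$.

**Cost.** Under $Q$ we have $\mathbb EJ_i\le1/p$. The expected number of rejection trials is therefore at most $(mM+1)/p$. By (10), $\mathbb E_Q\sum_iT_i\le4/(p\sqrt\eta\,r)$. Abort and output $X$ before either total exceeds $1/\delta'$ times its bound. Under $P$, this happens with probability at most $3\delta'$.

Now use the actual sampler of Lemma 2 with $\zeta=\delta'/m$. This changes the joint law of $(X,Y)$ by at most $\delta'$. All the errors sum to less than $\delta$. The number of calls is at most

$$
O\big((r^{-1}+m)\ln(m/r)\big)=O\big(r^{-1}\ln(1/r)\big).\qquad∎
$$
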